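# Optimal Safety Factors in Optimization with Buffered and Reduced Distribution Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The buffered and reduced cumulative distribution functions (bCDF and rCDF) of a random vector give the best Schur-convex bounds on the failure probabilities of parallel and series systems. Optimization problems with these functions are nonconvex. We determine how well they can be solved globally when the ratios of load to capacity are nonnegative and $r$-convex in the decisions. Accuracy is measured by the safety factor by which capacities must be multiplied. For rCDF and $r\le1$, one explicit convex program attains a factor $\kappa_r$ that does not depend on the dimension, the distribution or the risk level. It equals $4/3$ for $r=-1$, $e^{1/e}$ for log-convex ratios and $2$ for convex ratios. For $r<0$ and any system whose minimal cut sets have at most $k$ elements, the factor for the corresponding bound is $k^{-1/r}\kappa_r$. Unless P = NP, for finitely many scenarios, polyhedral decision sets and an unrestricted number of components, no polynomial-time algorithm attains a smaller factor, and none attains a constant factor for the remaining pairs $(r,k)$. In the same sense, the convex program gives the optimal trade-off between safety factor and risk, and the optimal factor for bCDF at risk level $p$ is $1/p$ for every $r\le1$.

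**Keywords** Buffered probability of exceedance · Reduced CDF · Joint chance constraint · System reliability · Convex relaxation · Hardness of approximation

## 1 Introduction

The reliability of a design usually depends on many dependent random loads. A supply network fails if demand exceeds capacity at any one node, a station with redundant pumps fails only if all of them are overloaded, and most systems combine the two patterns. The probabilities of such events are hard to optimize. They have good convexity properties under assumptions such as log-concavity [16], but with finitely many scenarios even the choice of capacities is NP-hard [13].

For one load, conditional value-at-risk (CVaR) [19] and the buffered probability of exceedance [14, 18] provide a conservative substitute that can be optimized by convex programming. Grechuk, Zabarankin, Mafusalov and Uryasev [7] extended this substitute to an integrable random vector $\mathbf X$ by introducing the *buffered* and *reduced* cumulative distribution functions (bCDF and rCDF),

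$$\overline F_{\mathbf X}(\mathbf x)=\inf_{\mathbf a\ge0}\mathbb E[1+\mathbf a^\top(\mathbf x-\mathbf X)]^+,\qquad \underline F_{\mathbf X}(\mathbf x)=\sup_{\mathbf a\ge0}\mathbb E\min\{1,a_1(x_1-X_1),\dots,a_n(x_n-X_n)\},$$

where $z^+=\max\{z,0\}$. They proved that these are the tightest bounds on the joint probability that respect the convex order. However, the multipliers $\mathbf a$ and the decisions enter as products, and convexity is lost. The algorithms in [7] alternate between the two groups of variables and seek local extrema.

The same products arise when the rows of a joint chance constraint are scaled before a CVaR approximation is applied [4, 15, 22], and in multi-objective satisficing [12]. Local methods are also used for general systems [3]. The following global results are closest to our subject.

- Xie and Ahmed [21] rule out constant-factor approximation of chance-constrained programs. For covering problems they give an approximation that relaxes both the cost and the risk.
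- Hanasusanto et al. [9] reformulate certain moment-based joint chance constraints as conic programs, and show that mild relaxations of their assumptions lead to intractability.
- Jiang and Chen [10] prove that optimal scenario-wise scaling of CVaR is NP-hard.
- Deo and Murthy [5] bound the loss of CVaR approximations asymptotically, under tail assumptions, as the risk tends to zero.

None of these results says how close an efficient algorithm can come to the global optimum of a problem with bCDF or rCDF.

This work answers that question for nonnegative loads. An algorithm has *safety factor* $\lambda$ if its design, with all capacities multiplied by $\lambda$, is at least as reliable as required whenever the requirement can be met with the original capacities. The answer depends on the system and on the exponent $r$ for which the ratios of load to capacity are $r$-convex in the decisions. Linear capacities give $r=-1$, geometric programs give $r=0$, and convex loads with fixed capacities give $r=1$. Put

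$$\kappa_r=\bigl(1+r(1-r)^{1/r-1}\bigr)^{1/r},\qquad\text{with}\quad \kappa_{-1}=\tfrac43,\quad \kappa_0=e^{1/e},\quad \kappa_1=2 .$$

| System | Ratios of load to capacity | Optimal safety factor |
|---|---|---|
| Series (rCDF) | $r\le1$ | $\kappa_r$ |
| Series (rCDF) | $r>1$, or linear-fractional | no constant |
| Cut sets of size at most $k$, $k\ge2$ | $r<0$ | $k^{-1/r}\kappa_r$ |
| Cut sets of size at most $k$, $k\ge2$ | $r\ge0$ | no constant |
| Parallel (bCDF), risk level $p$ | $r\le1$ | $1/p$ |

The table refers to finitely many scenarios, polyhedral decision sets, rational $r$ and an unrestricted number of components. Every larger factor is attained in polynomial time, and no smaller factor is unless P = NP. The upper bounds come from convex programs that are valid for all integrable loads. In the first and third rows, one program is optimal along the whole trade-off curve between safety factor and risk.

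Some ingredients are familiar. For $r=1$ our convex bound is the expected excess used in integrated chance constraints [11], and the new statement is its optimality. The lower bounds use Label Cover [1, 17] and a biased form of the long code [2]. For integer $d\ge1$, the number $\kappa_{-d}^{\,d}$ coincides with Roughgarden's price of anarchy for polynomial latencies of degree $d$ [20].

Section 2 constructs the convex bound, and Section 3 shows that it is optimal. Section 4 treats capacity planning, loss limits and ambiguous chance constraints. Section 5 solves a two-component example in closed form. Appendices A–D contain the remaining proofs, and Appendix E states the algorithm.

## 2 The lower and upper bounds for buffered failure probability

We work on an atomless probability space. We write $\mathbf Y\le_{cx}\mathbf H$ if $\mathbb Eg(\mathbf Y)\le\mathbb Eg(\mathbf H)$ for every convex $g$. A functional that is nondecreasing in this order is called Schur-convex.

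A *system* of $n$ components is given by the nonempty family $\mathcal C$ of its minimal cut sets, which are nonempty subsets of $\{1,\dots,n\}$. It has *order* $k$ if $|C|\le k$ for all $C\in\mathcal C$. Let $\mathbf H=(H_1,\dots,H_n)\ge0$ be the integrable vector of ratios of load to capacity. After the capacities are multiplied by $\lambda>0$, the failure probability is

$$P_{\mathbf H}(\lambda)=\mathbb P[\text{there is } C\in\mathcal C\text{ such that } H_i\ge\lambda\text{ for all } i\in C].$$

**Definition 1** The *buffered failure probability* of the system is

$$\overline P_{\mathbf H}(\lambda)=\inf_{a_{Ci}\ge0}\mathbb E\Bigl[1+\max_{C\in\mathcal C}\sum_{i\in C}a_{Ci}(H_i-\lambda)\Bigr]^+. \tag{1}$$

This function is nonincreasing in $\lambda$. For a series system the cut sets are all the singletons, and $\overline P_{\mathbf H}(\lambda)=1-\underline F_{\mathbf H}(\lambda\mathbf 1)$. For a parallel system the only cut set is $\{1,\dots,n\}$, and $\overline P_{\mathbf H}(\lambda)=\overline F_{-\mathbf H}(-\lambda\mathbf 1)$. In these two cases the next statement is due to [7], and the extension is routine.

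**Proposition 2.1** *The function $\overline P_{\mathbf H}(\lambda)$ is the least Schur-convex upper bound for $P_{\mathbf H}(\lambda)$. Moreover,*

$$\overline P_{\mathbf H}(\lambda)=\max_{\mathbf Y\le_{cx}\mathbf H}P_{\mathbf Y}(\lambda)=\max\sum_{C\in\mathcal C}\mathbb EZ_C, \tag{2}$$

*where the last maximum is over random variables $Z_C\ge0$ with $\sum_CZ_C\le1$ and $\mathbb E[Z_C(H_i-\lambda)]\ge0$ for all $C\in\mathcal C$ and $i\in C$.*

**Proof** This is proved in Appendix A. ∎

For $t,t'>0$ and $\theta\in(0,1)$, let

$$\varphi_r(t)=\frac{t^r-1}{r},\qquad \varphi_0(t)=\ln t,\qquad M_r(t,t')=\varphi_r^{-1}\bigl(\theta\varphi_r(t)+(1-\theta)\varphi_r(t')\bigr).$$

The power mean $M_r$ is extended to $t,t'\ge0$ by continuity.

**Definition 2** A function $h\ge0$ on a convex set is *$r$-convex* if $h(\theta\mathbf w+(1-\theta)\mathbf w')\le M_r(h(\mathbf w),h(\mathbf w'))$ for all $\mathbf w,\mathbf w'$ and all $\theta\in(0,1)$.

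We call $(r,k)$ *admissible* if either $r<0$, or $k=1$ and $r\le1$. For such a pair, put $\mu=k^{-1/r}$ if $k\ge2$ and $\mu=1$ if $k=1$. For $r<1$, put

$$s=\frac r{r-1},\qquad \tau=(1-r)^{-1/r},\qquad K=\tau^{1-r}>1,$$

with $\tau=K=e$ when $r=0$. Substitution gives

$$K\varphi_r(\tau)=\tau,\qquad \varphi_s(1/K)=-1. \tag{3}$$

The convex function $t\mapsto t\beta-\varphi_r(t)$ is minimal where $t^{r-1}=\beta$, and its minimum is $1+\varphi_s(\beta)$. This is Young's inequality

$$t\beta-1-\varphi_s(\beta)\ge\varphi_r(t),\qquad t,\beta>0. \tag{4}$$

For $r=1$ put $\tau=\infty$ and $K=1$. In that case only $\beta=1$ will occur, and (4) holds with the convention $\varphi_s(1)=0$. Finally, let

$$\Gamma_r(t)=\begin{cases}K\varphi_r(t),&0<t\le\tau,\\ t,&t>\tau.\end{cases}$$

This function is continuous and strictly increasing, with $\Gamma_r(1)=0$ and $\Gamma_r(\kappa_r)=1$.

For $\mathbf b\in[0,1]^C$, write $\|\mathbf b\|_s=(\sum_ib_i^s)^{1/s}$ if $|C|\ge2$, and let $\|\mathbf b\|_s$ be the only entry of $\mathbf b$ if $|C|=1$. By admissibility, $|C|\ge2$ implies $0<s<1$. Therefore, since $1/s-1=-1/r$,

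$$\sum_{i\in C}b_i\le\|\mathbf b\|_s\le\mu\sum_{i\in C}b_i. \tag{5}$$

**Definition 3** Let $\mathbf B_C=\{\mathbf b\in[0,1]^C:\|\mathbf b\|_s\ge1/K\}$ and

$$T_C(\mathbf b,\mathbf H)=K\Bigl(\sum_{i\in C}b_iH_i-1-\varphi_s(\|\mathbf b\|_s)\Bigr).$$

The *convex bound* is

$$\Phi_{\mathbf H}=\min_{\mathbf b_C\in\mathbf B_C,\ C\in\mathcal C}\mathbb E\Bigl[\max_{C\in\mathcal C}T_C(\mathbf b_C,\mathbf H)\Bigr]^+. \tag{6}$$

Formula (6) has as many auxiliary variables as (1), and they range over a compact set. The difference lies in the constant term of each affine function.

**Theorem 2.2** *Let $(r,k)$ be admissible, let the system have order $k$, and let $\mathbf H\ge0$ be integrable.*

*(a) If $\overline P_{\mathbf H}(1)<1$, then $\Phi_{\mathbf H}\le\overline P_{\mathbf H}(1)$.*

*(b) $\Gamma_r(\lambda/\mu)\,\overline P_{\mathbf H}(\lambda)\le\Phi_{\mathbf H}$ for every $\lambda>\mu$.*

*(c) Suppose that $\mathbf H=\mathbf h(\mathbf w;\mathbf X)$ is integrable for every $\mathbf w$ in a convex set $\mathbf W$, and that each $h_i(\cdot\,;\mathbf X)$ is almost surely $r$-convex. Then $\Phi_{\mathbf h(\mathbf w;\mathbf X)}$ is a convex function of $\mathbf w$.*

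*In particular,*

$$\overline P_{\mathbf H}(\mu\kappa_r)\le\min\{1,\Phi_{\mathbf H}\}\le\overline P_{\mathbf H}(1). \tag{7}$$

**Proof** (a) Take any multipliers for which the integrand $U$ in (1), with $\lambda=1$, satisfies $\mathbb EU<1$. Put $A_C=\sum_{i\in C}a_{Ci}$ and $m=\min\{1,\min_CA_C\}$. Since $\mathbf H\ge0$, we have $U\ge1-m$, and hence $m>0$. Dividing all multipliers by $m$ gives an integrand that is at most $(U-1+m)/m$. The expectation of this variable is

$$1-\frac{1-\mathbb EU}{m}\le\mathbb EU .$$

We may therefore assume that $A_C\ge1$ for all $C$.

Fix $C$, and put $b_i=a_{Ci}/\max\{A_C,K\}$ and $\beta=\sum_ib_i\in[1/K,1]$. By (5), $\mathbf b\in\mathbf B_C$ and

$$T_C(\mathbf b,\mathbf H)\le K\Bigl(\sum_ib_iH_i-1-\varphi_s(\beta)\Bigr).$$

If $A_C\ge K$, then $\beta=1$, and the right-hand side equals $(K/A_C)\sum_ia_{Ci}(H_i-1)$, which is at most $U$.

Now let $A_C<K$, so that $r<1$ and $K\beta=A_C$. The inequality $\varphi_s(\beta)\ge\beta-1-1/K$ holds at $\beta=1/K$ by (3), and also at $\beta=1$. By concavity it holds between these points. Hence

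$$T_C(\mathbf b,\mathbf H)\le1+\sum_ia_{Ci}(H_i-1)\le U .$$

Thus $\Phi_{\mathbf H}\le\mathbb EU$. Taking the infimum over the multipliers proves (a).

(b) Let $t=\lambda/\mu$, $\mathbf b\in\mathbf B_C$ and $\beta=\|\mathbf b\|_s\ge1/K$. By (5), $\lambda\sum_ib_i\ge t\beta$, so

$$T_C(\mathbf b,\mathbf H)\ge K\sum_ib_i(H_i-\lambda)+K\bigl(t\beta-1-\varphi_s(\beta)\bigr).$$

If $t\le\tau$, the last term is at least $\Gamma_r(t)$ by (4). If $t>\tau$, then (4) at $\tau$ and (3) show that it is at least

$$K\varphi_r(\tau)+K\beta(t-\tau)\ge t=\Gamma_r(t).$$

Since $\Gamma_r(t)>0$, the integrand of (6) is at least $\Gamma_r(t)$ times the integrand of (1) with $a_{Ci}=Kb_{Ci}/\Gamma_r(t)$.

(c) For $r=1$ we have $\Phi_{\mathbf H}=\mathbb E[\max_{\{i\}\in\mathcal C}H_i-1]^+$, and the claim is clear. For $r<1$, introduce the variables $y_{Ci}=\varphi_s(b_{Ci})$. The term $\varphi_s(\|\mathbf b_C\|_s)$ equals $y_{Ci}$ if $C=\{i\}$, and equals $\sum_iy_{Ci}+(|C|-1)/s$ otherwise. So this term is affine in $\mathbf y$. The set $\mathbf B_C$ becomes the polytope on which this term is at least $-1$, all $y_{Ci}\le0$, and, if $r<0$, all $y_{Ci}\ge-1/s$.

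A convex combination of two values of $y_{Ci}$ corresponds to the mean $M_s$ of the two values of $b_{Ci}$. The reverse Hölder inequality, or the arithmetic–geometric mean inequality if $r=0$, gives

$$M_s(b,b')\,M_r(h,h')\le\theta bh+(1-\theta)b'h'.$$

Together with Definition 2, this shows that $b_{Ci}h_i(\mathbf w;\mathbf X)$ is jointly convex in $(y_{Ci},\mathbf w)$. The expectation in (6) is therefore jointly convex in $(\mathbf y,\mathbf w)$, and minimization over $\mathbf y$ preserves convexity.

Finally, (7) follows from (a), from (b) with $\lambda=\mu\kappa_r$, and from $\overline P_{\mathbf H}\le1$. ∎

## 3 Buffered and reduced CDFs in optimization problems

We write $P_{\mathbf w}$, $\overline P_{\mathbf w}$ and $\Phi_{\mathbf w}$ for the above quantities with $\mathbf H=\mathbf h(\mathbf w;\mathbf X)$.

An rCDF of nonnegative losses $L_i$ at positive thresholds $x_i$ has this form with $h_i=L_i/x_i$, and then $\overline P_{\mathbf w}(\lambda)=1-\underline F_{\mathbf L}(\lambda\mathbf x)$. A bCDF of rewards $f_i\le u_i$ at thresholds $x_i<u_i$ has this form with $h_i=(u_i-f_i)/(u_i-x_i)$.

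### 3.1 The convex bound in objective and constraints

Let the assumptions of Theorem 2.2(c) hold. If $\hat{\mathbf w}$ minimizes the convex function $\Phi_{\mathbf w}$ over $\mathbf W$, then (7) gives

$$\overline P_{\hat{\mathbf w}}(\mu\kappa_r)\le\inf_{\mathbf w\in\mathbf W}\overline P_{\mathbf w}(1).$$

Next, let $V$ be convex and $p\in(0,1)$, and consider the two problems

$$\min_{\mathbf w\in\mathbf W}V(\mathbf w)\quad\text{subject to}\quad\overline P_{\mathbf w}(1)\le p, \tag{8}$$

$$\min_{\mathbf w\in\mathbf W}V(\mathbf w)\quad\text{subject to}\quad\Phi_{\mathbf w}\le p. \tag{9}$$

By Theorem 2.2, problem (9) is a convex relaxation of (8). A solution $\hat{\mathbf w}$ of (9) costs no more than the global optimum of (8), and it satisfies $\overline P_{\hat{\mathbf w}}(\mu\kappa_r)\le p$. Several constraints with different risk levels can be replaced in this way at the same time.

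### 3.2 Optimality of the safety factors

Fix a rational $r$. A *discrete instance* consists of a list of cut sets, a rational polytope $\mathbf W$, finitely many scenarios with rational probabilities, and ratios that in scenario $j$ have the form

$$h_i=c_{ij}\,\varphi_r^{-1}(f_{ij}(\mathbf w)).$$

Here $c_{ij}\ge0$ is rational, and $f_{ij}$ is a rational affine function that maps $\mathbf W$ into $[\varphi_r(1/M),\varphi_r(M)]$ for a given integer $M$. These ratios are $r$-convex.

**Definition 4** Fix $\lambda\ge1$ and $p,p'\in(0,1)$. In problem $\mathrm S(\lambda,p,p')$, we are given a discrete instance in which $\overline P_{\mathbf w}(1)\le p$ for some $\mathbf w\in\mathbf W$. We must find $\mathbf w\in\mathbf W$ with $\overline P_{\mathbf w}(\lambda)\le p'$.

**Theorem 3.1** *Fix a rational $r$ and an integer $k\ge1$, and consider systems of order $k$.*

*(i) If $(r,k)$ is admissible and $p<p'\,\Gamma_r(\lambda/\mu)$, then $\mathrm S(\lambda,p,p')$ is solvable in polynomial time.*

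*(ii) If $(r,k)$ is not admissible, or if it is admissible and $p>p'\,\Gamma_r(\lambda/\mu)$, then no polynomial-time algorithm solves $\mathrm S(\lambda,p,p')$ unless P = NP. This remains true if the output only has to satisfy $P_{\mathbf w}(\lambda)\le p'$.*

*(iii) Under the hypothesis of (ii), there is an instance in which a convex combination $\bar{\mathbf w}$ of points satisfying $\overline P_{\mathbf w}(1)\le p$ has $P_{\bar{\mathbf w}}(\lambda)>p'$.*

**Proof** For (i), write (6) in the variables $(\mathbf y,\mathbf w)$. We must then minimize a convex function over a rational polytope. Its values can be approximated in polynomial time, and the logarithm of its Lipschitz constant is polynomially bounded in the input size. The ellipsoid method [8] minimizes it in polynomial time to within $p'\Gamma_r(\lambda/\mu)-p>0$.

By Theorem 2.2(a), the minimum is at most $p$. The output thus satisfies $\Phi_{\mathbf w}\le p'\Gamma_r(\lambda/\mu)$, and Theorem 2.2(b) gives $\overline P_{\mathbf w}(\lambda)\le p'$. Parts (ii) and (iii) are proved in Appendix B. ∎

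For $p'=p$ and admissible $(r,k)$, the threshold is $\lambda=\mu\kappa_r$. Part (iii) shows, without any complexity assumption, that no convex relaxation has a better guarantee.

A parallel system has a single cut set, but its size is unrestricted. Its threshold is different.

**Theorem 3.2** *Fix a rational $r\le1$, and consider parallel systems, that is, bCDF. If $\lambda p'>1$, then $\mathrm S(\lambda,p,p')$ is solvable in polynomial time. If $\lambda p'<1$, no polynomial-time algorithm solves it unless P = NP, even on instances with $\min_{\mathbf w}\overline P_{\mathbf w}(1)=0$.*

**Proof** This is proved in Appendix C. ∎

The algorithm in Theorem 3.2 selects one component and applies Markov's inequality. In the worst case, no efficient method does better for bCDF.

In the credit application of [7], the losses and the attachment points both depend linearly on the decisions. The ratios are then linear-fractional. Over the whole of this class, a constant factor is impossible.

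**Proposition 3.3** *Consider series systems whose ratios in each scenario are $c_{ij}f_i(\mathbf w)/g_i(\mathbf w)$, where $f_i$ and $g_i$ are rational affine functions that are positive on $\mathbf W$. For all $\lambda,p,p'$, no polynomial-time algorithm solves $\mathrm S(\lambda,p,p')$ on such instances unless P = NP.*

**Proof** The proof is at the end of Appendix B. ∎

## 4 Applications

### 4.1 Capacity planning

Let $\mathbf X\ge0$ be integrable demands, and let $h_i=X_i/x_i(\mathbf w)$, where the capacities $x_i$ are positive and concave. Then $r=-1$, $s=1/2$ and $K=4$. With $z_{Ci}=\sqrt{b_{Ci}}$, the constraint in (9) becomes

$$\begin{aligned}&4\,\mathbb E\Bigl[1+\max_{C\in\mathcal C}\sum_{i\in C}(u_{Ci}X_i-2z_{Ci})\Bigr]^+\le p,\\ &z_{Ci}^2\le u_{Ci}\,x_i(\mathbf w),\qquad 0\le z_{Ci}\le1,\qquad\sum_{i\in C}z_{Ci}\ge\tfrac12 .\end{aligned} \tag{10}$$

For linear capacities and finitely many scenarios, this is a second-order cone constraint. The number of cones does not depend on the number of scenarios.

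**Corollary 4.1** *Let $\mathbf X\ge0$ be any integrable random vector, let $p\in(0,1)$, and let $D=\{\mathbf x>0:\underline F_{\mathbf X}(\mathbf x)\ge1-p\}$. Then $\frac43\operatorname{conv}D\subseteq D$.*

**Proof** Take a series system with $h_i=X_i/x_i$. Then $\Phi\le p$ on $D$, and hence on $\operatorname{conv}D$. Now apply (7). ∎

The ordinary CDF has no such property. For large $n$, let the $X_i$ be indicators of disjoint events of probability $p/(n-1)$. Every coordinate unit vector satisfies $\mathbb P[\mathbf X\le\mathbf x]\ge1-p$, but their average must be multiplied by $n$ before it does.

**Corollary 4.2** *Let the system have order $k$. Suppose that $V\ge0$ and the capacities $x_i>0$ are linear on $\mathbf W$, and that $t\mathbf W\subseteq\mathbf W$ for $t\ge1$. If $\hat{\mathbf w}$ solves (9), then $\frac{4k}3\hat{\mathbf w}$ is feasible in (8), and its cost is at most $\frac{4k}3$ times the optimum. For finitely many scenarios and polyhedral $\mathbf W$, no polynomial-time algorithm has a smaller constant approximation ratio unless P = NP.*

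**Proof** The first claim follows from Section 3.1 and the identity $\overline P_{t\mathbf w}(1)=\overline P_{\mathbf w}(t)$.

For the second, fix $1\le\lambda<4k/3$ and take the instances of Appendix B with $r=-1$ and $p'=p$. Their capacities $1/\eta_{ji}$ are linear. Replace their polytope by $\{t\mathbf w:t\ge1,\ \mathbf w\in\mathbf W\}$. Let the cost be $t$, which is the sum of the coordinates of any one distribution in $t\mathbf w$ and hence linear. On instances satisfying the promise of Definition 4, the optimum is $1$. An algorithm with ratio $\lambda$ would therefore solve $\mathrm S(\lambda,p,p)$ on them. ∎

### 4.2 Loss limits and geometric programs

Suppose that a portfolio has nonnegative losses that are convex in its weights, and that each loss has a fixed positive limit. Then $r=1$. Problem (9) gives a portfolio whose objective is at least as good as the optimum of (8), and which meets the rCDF requirement with doubled limits.

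In structural sizing, the ratios are often posynomials in the design parameters, with random nonnegative coefficients. They are log-convex in the logarithms of the parameters, so $r=0$. Here loads and capacities may both vary. For a series system,

$$\Phi_{\mathbf w}=\min_{\mathbf y\in[-1,0]^n}e\;\mathbb E\Bigl[\max_i\bigl(e^{y_i}h_i(\mathbf w;\mathbf X)-1-y_i\bigr)\Bigr]^+,$$

and the safety factor is $e^{1/e}\approx1.445$.

### 4.3 Ambiguous chance constraints

Let $\mathcal P$ be a nonempty convex set of laws with finite means on a closed convex set $\Xi\subseteq\mathbb R^d$. Call $\mathcal P$ *closed under aggregation* if, together with the law of $\mathbf X$, it contains the law of every $\mathbf Y\le_{cx}\mathbf X$. This holds when $\mathcal P$ is defined by the support, the mean, and upper bounds on expectations of convex functions.

Let $P^*_{\mathbf w}(\lambda)$ be the supremum of the ordinary failure probability $P_{\mathbf w}(\lambda)$ over $\mathcal P$. Define $\Phi^*_{\mathbf w}$ by (6), with the expectation replaced by its supremum over $\mathcal P$.

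**Proposition 4.3** *Let $(r,k)$ be admissible, let the system have order $k$, and let $\mathcal P$ be closed under aggregation. Suppose that each $h_i(\mathbf w;\mathbf x)\ge0$ is $r$-convex in $\mathbf w$, and is concave and Borel in $\mathbf x\in\Xi$. Then $\Phi^*_{\mathbf w}$ is convex in $\mathbf w$, and*

$$P^*_{\mathbf w}(\mu\kappa_r)\le\min\{1,\Phi^*_{\mathbf w}\}\le P^*_{\mathbf w}(1).$$

*Parts (ii) and (iii) of Theorem 3.1 hold with $P^*$ in place of both $\overline P$ and $P$, already when $\mathcal P$ consists of all laws on a simplex with a given mean.*

**Proof** This is proved in Appendix D. ∎

## 5 Case study

The factor $4/3$ is already needed for two components. Let $X_1$ and $X_2$ be indicators of disjoint events of probability $p/2$ each, and consider the series system with $H_i=X_i/x_i$.

The point $(\frac12,x_2)$ satisfies $\overline P_{\mathbf H}(1)\le p$ for every $x_2>1$. To see this, take $a_1=1$ and $a_2$ large in (1). By symmetry, $(x_1,\frac12)$ is feasible for every $x_1>1$. The midpoints of such pairs come arbitrarily close to $(\frac34,\frac34)$.

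On the other hand, no point $(t,t)$ with $t<1$ is feasible. For small $\varepsilon>0$, the variables $Z_i=X_i+\varepsilon(1-X_1-X_2)$ are feasible in (2), and their total expectation exceeds $p$.

On the square $[\frac12,1]^2$, the best choice in (10) is $z_i=x_i$, and

$$\Phi_{\mathbf H}=2p\,(2-x_1-x_2).$$

The relaxed constraint is therefore $x_1+x_2\ge\frac32$. Its boundary in the square is the segment from $(\frac12,1)$ to $(1,\frac12)$, which every closed convex relaxation must contain.

## Appendix

We use the following case of Fan's minimax theorem [6]. Let $L$ be a real function on $A\times B$, where $A$ is compact and convex and $B$ is convex. If $L$ is continuous and convex in the first argument and concave in the second, then $\min_A\sup_BL=\sup_B\min_AL$.

### A. Proof of Proposition 2.1

The integrand in (1) is convex in $\mathbf H$, nonnegative, and at least $1$ when the system fails. Hence $\overline P$ is Schur-convex, and $P_{\mathbf Y}(\lambda)\le\overline P_{\mathbf H}(\lambda)$ whenever $\mathbf Y\le_{cx}\mathbf H$.

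The families $(Z_C)$ with $Z_C\ge0$ and $\sum_CZ_C\le1$ form a weak\* compact convex set. Consider

$$L(Z,a)=\sum_C\mathbb E\Bigl[Z_C\Bigl(1+\sum_{i\in C}a_{Ci}(H_i-\lambda)\Bigr)\Bigr].$$

Its maximum over $Z$ is the expectation in (1). Its infimum over $a\ge0$ is $\sum_C\mathbb EZ_C$ if $Z$ is feasible in (2), and is $-\infty$ otherwise. The minimax theorem, applied to $-L$, shows that $\overline P_{\mathbf H}(\lambda)$ equals the last maximum in (2).

Take an optimal $Z$. Using an independent uniform variable, form disjoint events $E_C$ whose conditional probabilities, given the original outcome, are $Z_C$. Let $\mathcal G$ be generated by these events, and let $\mathbf Y=\mathbb E[\mathbf H\mid\mathcal G]$. Then $\mathbf Y\le_{cx}\mathbf H$, and $Y_i\ge\lambda$ almost surely on $E_C$ for all $i\in C$. Thus $P_{\mathbf Y}(\lambda)\ge\sum_C\mathbb EZ_C$.

Since the original space is atomless, it carries a vector with the law of $\mathbf Y$. This proves (2). Every Schur-convex upper bound is at least $P_{\mathbf Y}(\lambda)$ at $\mathbf H$, which proves minimality. ∎

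### B. Proof of Theorem 3.1(ii), (iii) and Proposition 3.3

A Label Cover instance consists of a bipartite graph without isolated vertices, with vertex classes $\mathcal U$ and $\mathcal V$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies the edge $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$.

The PCP and parallel repetition theorems [1, 17] give the following. For every $\delta>0$ there is an alphabet for which it is NP-hard to distinguish *satisfiable* instances, in which some labeling satisfies every edge, from instances in which no labeling satisfies more than a fraction $\delta$ of the edges.

Let $\mathbf W$ be the polytope of families $\mathbf w$ of probability distributions on $\Sigma$, one for each vertex, such that

$$w_v(\sigma)=\sum_{\sigma':\,\pi_e(\sigma')=\sigma}w_u(\sigma')\qquad\text{for all }e=(u,v)\text{ and }\sigma\in\Sigma .$$

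A labeling that satisfies every edge is an integral point of $\mathbf W$. Let $\nu$ be the law of the endpoint in $\mathcal V$ of a uniformly chosen edge, and put

$$Q(\mathbf w)=\sum_{v\in\mathcal V}\nu(v)\sum_{\sigma\in\Sigma}w_v(\sigma)^2 .$$

**Lemma B.1** *Fix a rational $\delta>0$ and the corresponding alphabet. Unless P = NP, no polynomial-time algorithm finds, for every satisfiable instance, a point $\mathbf w\in\mathbf W$ with $Q(\mathbf w)>\delta$.*

**Proof** Given $\mathbf w\in\mathbf W$, label the vertices independently according to their distributions. The edge $(u,v)$ is satisfied with probability $\sum_\sigma w_v(\sigma)^2$. Hence some labeling satisfies at least a fraction $Q(\mathbf w)$ of the edges. Running the algorithm with a polynomial time limit and checking its output would therefore distinguish the two types of instances. ∎

*Choice of parameters.* Write $\varphi=\varphi_r$. Under the hypothesis of (ii), we claim that there are $\theta\in[0,1]$, $0<t_0<1<t_1$ and $t_2>1$ with

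$$p'\theta t_1<p,\qquad \theta\varphi(t_1)+(1-\theta)\varphi(t_0)+(k-1)\varphi(t_2)>k\varphi(\lambda). \tag{11}$$

If $k\ge2$ and $r\ge0$, take $\theta=0$ and $t_2$ large, since $\varphi$ is unbounded above. If $k=1$ and $r>1$, take $\theta=p/t_1$ and $t_1$ large, since $\varphi(t_1)/t_1\to\infty$.

Now let $(r,k)$ be admissible, and put $t=\lambda/\mu$. If $k\ge2$, then $\varphi(t_2)\to-1/r$ as $t_2\to\infty$, and $k\varphi(\lambda)=\varphi(t)-(k-1)/r$. For every $k$, we can take $t_0$ close to $1$ and $t_2$ large, so it suffices to obtain

$$p'\theta t_1<p,\qquad\theta\varphi(t_1)>\varphi(t).$$

Recall that $p'\Gamma_r(t)<p$. There are four cases.

- If $t\le1$, take $t_1=2$ and $\theta>0$ small.
- If $r<1$ and $1<t<\tau$, take $t_1=\tau$ and $\theta$ slightly above $\varphi(t)/\varphi(\tau)<1$. By (3), $\theta t_1$ is slightly above $\Gamma_r(t)$.
- If $r<1$ and $t\ge\tau$, take $\theta=1$ and $t_1$ slightly above $t=\Gamma_r(t)$.
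- If $r=1$ and $t>1$, take $t_1$ large and $\theta$ slightly above $(t-1)/(t_1-1)$. Then $\theta t_1$ is close to $t-1=\Gamma_1(t)$.

The inequalities (11) are strict, so we may assume that $\theta$, $\varphi(t_0)$, $\varphi(t_1)$ and $\varphi(t_2)$ are rational. Choose a rational $q\in(p',1)$ with $q\theta t_1\le p$.

*The instance.* A *color* is a pair $(i,\epsilon)\in\{1,\dots,k\}\times\{0,1\}$. In a random color, $i$ is uniform and, independently, $\epsilon=1$ with probability $\theta$. Define $\psi_i(i',\epsilon)=t_\epsilon$ if $i'=i$, and $\psi_i(i',\epsilon)=t_2$ otherwise.

Let $j=(v,\chi)$ range over the pairs of a vertex $v\in\mathcal V$ and a coloring $\chi$ of $\Sigma$. Let $\rho_j$ be $\nu(v)$ times the probability of $\chi$ when the labels are colored independently. The vector $\mathbf X$ equals the $j$th unit vector with probability $q\rho_j$, and equals $\mathbf 0$ with probability $1-q$.

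For each $j$ there is one cut set, with components $(j,1),\dots,(j,k)$. Their ratios are

$$h_{ji}=X_j\,\eta_{ji}(\mathbf w),\qquad\varphi(\eta_{ji}(\mathbf w))=\sum_{\sigma\in\Sigma}w_v(\sigma)\,\varphi\bigl(\psi_i(\chi(\sigma))\bigr).$$

For a fixed alphabet, this is a discrete instance of polynomial size.

*Integral points are feasible.* Let $\mathbf w\in\mathbf W$ be integral. For $j=(v,\chi)$, let $(i,\epsilon)$ be the color of the label of $v$, so that $\eta_{ji}=t_\epsilon$. In cut set $j$, give a nonzero multiplier only to the component $(j,i)$.

If $\epsilon=1$, choose the multiplier $1$. The affine function for this cut set in (1), with $\lambda=1$, is then $t_1X_j$. If $\epsilon=0$, choose $1/(1-t_0)$, which makes it nonpositive. The pairs $j$ with $\epsilon=1$ have total weight $\theta$ under $\rho$. Therefore

$$\overline P_{\mathbf w}(1)\le q\theta t_1\le p. \tag{12}$$

*Points with small $Q$ are infeasible.* Fix $\mathbf w\in\mathbf W$, $v$ and $i$, and let $\chi$ be random. Then

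$$\varphi(\eta_{ji})-\varphi(\lambda)=\sum_\sigma w_v(\sigma)\zeta_\sigma,\qquad \zeta_\sigma=\varphi\bigl(\psi_i(\chi(\sigma))\bigr)-\varphi(\lambda).$$

The $\zeta_\sigma$ are independent and identically distributed. Their mean $m$ is positive by (11). Neither $m$ nor their variance $D$ depends on $i$ or on the alphabet. By Chebyshev's inequality, $\eta_{ji}\le\lambda$ has probability at most $Dm^{-2}\sum_\sigma w_v(\sigma)^2$.

The system fails in scenario $j$ if $\eta_{ji}>\lambda$ for all $i$. A union bound over $i$ and averaging over $v$ give

$$P_{\mathbf w}(\lambda)\ge q\bigl(1-kDm^{-2}Q(\mathbf w)\bigr). \tag{13}$$

*Conclusion.* Choose a rational $\delta>0$ with $q(1-kDm^{-2}\delta)>p'$, and then choose the alphabet. By (12), satisfiable Label Cover instances give instances that satisfy the promise of Definition 4. By (13), any output with $P_{\mathbf w}(\lambda)\le p'$ has $Q(\mathbf w)>\delta$. Lemma B.1 proves (ii).

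For (iii), use the same construction with a single vertex $v$. Let $\mathbf W$ be the simplex of all distributions on an alphabet with at least $1/\delta$ letters. Its vertices satisfy (12). Its center has $Q\le\delta$, so (13) applies. ∎

*Proof of Proposition 3.3.* Take $k=1$, so that colors are bits. Choose $t_0=\frac12$, a rational $t_1>\lambda$, a rational $\theta\in(0,p/t_1)$ and a rational $q\in(p',1)$. Put $N_0=1$, and choose an integer $N_1\ge1$ with

$$\theta N_1(t_1-\lambda)+(1-\theta)(t_0-\lambda)>0 .$$

In the construction above, use

$$\eta_j(\mathbf w)=\frac{\sum_\sigma w_v(\sigma)N_{\chi(\sigma)}t_{\chi(\sigma)}}{\sum_\sigma w_v(\sigma)N_{\chi(\sigma)}} .$$

The values at integral points are again $t_0$ and $t_1$, so (12) holds. The inequality $\eta_j>\lambda$ is equivalent to $\sum_\sigma w_v(\sigma)\zeta_\sigma>0$ with $\zeta_\sigma=N_{\chi(\sigma)}(t_{\chi(\sigma)}-\lambda)$. These variables have positive mean. Hence (13) holds, and the conclusion follows as before. ∎

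### C. Proof of Theorem 3.2

Let $\lambda p'>1$. If $\mathbb EH_i\ge1$ for all $i$, then $Z\equiv1$ is feasible in (2) at level $1$, and $\overline P_{\mathbf H}(1)=1$. The promise therefore implies that $\mathbb Eh_i(\mathbf w;\mathbf X)<1$ for some $i$ and $\mathbf w$.

Each function $\mathbb Eh_i$ is convex in $\mathbf w$, because $M_r\le M_1$. Minimizing these $n$ functions to within $\lambda p'-1$ yields $i$ and $\mathbf w$ with $\mathbb Eh_i\le\lambda p'$. In (1), give this component the multiplier $1/\lambda$ and the others the multiplier $0$. Then $\overline P_{\mathbf w}(\lambda)\le\mathbb Eh_i/\lambda\le p'$.

Now let $\lambda p'<1$. Choose $m\in(p',1/\lambda)$, $t_0\in(\lambda m,1)$ and $t_2>2\lambda$, with $\varphi_r(t_0)$ and $\varphi_r(t_2)$ rational. Define $\eta:[0,1]\to[t_0,t_2]$ by

$$\varphi_r(\eta(x))=x\varphi_r(t_0)+(1-x)\varphi_r(t_2).$$

Choose $\varepsilon>0$ such that $\eta(x)\ge2\lambda$ for $x\le\varepsilon$, and a rational $\delta\in(0,m\varepsilon^2/2]$.

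Take a Label Cover instance for this $\delta$, with the polytope $\mathbf W$ of Appendix B. The scenarios are the vertices $v\in\mathcal V$, with probabilities $\nu(v)$. The components are the pairs $(v,\sigma)$. The ratio $h_{v\sigma}$ equals $\eta(w_v(\sigma))/\nu(v)$ in scenario $v$ and $0$ in the other scenarios.

Suppose that $\mathbf w$ is integral. Put $a_{v\sigma}=\nu(v)/(1-t_0)$ when $\sigma$ is the label of $v$, and $a_{v\sigma}=0$ otherwise. Then $\sum a_{v\sigma}(h_{v\sigma}-1)=-1$ in every scenario, so $\overline P_{\mathbf w}(1)=0$.

Suppose instead that $Q(\mathbf w)\le\delta$. Call $v$ *heavy* if $w_v(\sigma)>\varepsilon$ for some $\sigma$. The heavy vertices have probability at most $\delta/\varepsilon^2\le m/2$. Let $Z_0$ equal $1$ in heavy scenarios and $m/2$ in the others. Then $\mathbb EZ_0\le m$, and every component satisfies

$$\mathbb E[Z_0h_{v\sigma}]=Z_0(v)\,\eta(w_v(\sigma))\ge\lambda m .$$

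For heavy $v$ this follows from $\eta\ge t_0$, and for the other vertices from $\eta\ge2\lambda$.

Choose $Z$ with $Z_0\le Z\le1$ and $\mathbb EZ=m$. Since the ratios are nonnegative, $Z$ is feasible in (2). Hence $\overline P_{\mathbf w}(\lambda)\ge m>p'$. Any solution of $\mathrm S(\lambda,p,p')$ thus has $Q(\mathbf w)>\delta$, and Lemma B.1 applies. ∎

### D. Proof of Proposition 4.3

The ratios are integrable, because a nonnegative concave function is bounded above by an affine function. We first show that

$$P^*_{\mathbf w}(\lambda)=\sup_{\mathcal P}\overline P_{\mathbf w}(\lambda). \tag{14}$$

An exactness result of this kind for mean and covariance information appears in [22]. The inequality $\le$ in (14) follows from Proposition 2.1.

For the converse, let the law of $\mathbf X$ belong to $\mathcal P$, and take the $\sigma$-algebra $\mathcal G$ of Appendix A for $\mathbf H=\mathbf h(\mathbf w;\mathbf X)$. The law of $\mathbf X'=\mathbb E[\mathbf X\mid\mathcal G]$ belongs to $\mathcal P$. By Jensen's inequality, $\mathbf h(\mathbf w;\mathbf X')\ge\mathbb E[\mathbf H\mid\mathcal G]$. The failure probability under $\mathbf X'$ is therefore at least $\overline P_{\mathbf H}(\lambda)$, which proves (14).

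The sets $\mathbf B_C$ are compact and convex. The expectation in (6) is continuous and convex in the original variables $\mathbf b_C$, and it is affine in the law. The minimax theorem gives $\Phi^*_{\mathbf w}=\sup_{\mathcal P}\Phi_{\mathbf w}$. This is a supremum of convex functions of $\mathbf w$. Taking suprema in (7) and using (14) proves the two inequalities.

In the instances of Appendix B, the ratios are linear in $\mathbf X$, and $\mathbf X$ takes values in the vertices of the simplex $\{\mathbf x\ge0:\sum_jx_j\le1\}$. Let $\mathcal P$ consist of all laws on this simplex with mean $\mathbb E\mathbf X$. Writing each point in barycentric coordinates shows that every such law is dominated by that of $\mathbf X$ in convex order. Proposition 2.1 then gives $P_{\mathbf w}\le P^*_{\mathbf w}\le\overline P_{\mathbf w}$. Hence (12) and (13) both hold for $P^*$. ∎

### E. The algorithm for problem (8)

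**Algorithm 1** (admissible $r$ and $k$).

Step 1. Compute $K$, $\mu$ and $\kappa_r$. If $r<1$, write (6) in the variables $y_{Ci}=\varphi_s(b_{Ci})$.

Step 2. Solve the convex problem (9) jointly in $\mathbf w$ and $\mathbf y$. If it is infeasible, report that (8) is infeasible.

Step 3. Return the solution $\hat{\mathbf w}$, with all capacities multiplied by $\mu\kappa_r$. Report $V(\hat{\mathbf w})$ as a lower bound on the global optimum of (8).
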